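# Testing Clusterability of Collections of Distributions for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of $m$ distributions over $[n]$ is *$k$-clusterable* if it has at most $k$ distinct members. Levi, Ron and Rubinfeld studied this property in the sampling model, where each sample comes from a random member of the collection. They settled the case $k=1$ and left $k>1$ open.

We show that for all $n\ge m\ge 4k$, and a small constant distance parameter, the sample complexity is $\tilde\Theta\big((kn)^{2/3}m^{1/3}\big)$. The number of clusters may grow with $m$, up to linearly, and nothing is assumed about the sizes of the clusters or the distances between them.

We also show that a near-optimal clustering of a $k$-clusterable collection can be found from $\tilde O\big((kn)^{2/3}m^{1/3}+m\big)$ samples, for all $m$, $n$ and $k$. No such bound holds for testing when $m\gg n$. In that range, testing can require polynomially more samples than learning the entire collection.

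**Key words and phrases:** property testing, distributions, clustering, sample complexity

## 1 Introduction

Many data sets are drawn from a large number of sources, each of which contributes only a few observations. A basic question about such data is whether the sources fall into a small number of types.

Levi, Ron and Rubinfeld [16] formalized this question as property testing of a collection $D_1,\dots,D_m$ of distributions over $[n]$. In their *query model* the tester chooses which distribution to sample. In their *sampling model* it receives pairs $(i,j)$, where $i$ is uniform and $j\sim D_i$. Their main result is that for $n\ge m$, testing whether all the distributions are equal takes $\tilde\Theta(n^{2/3}m^{1/3})$ samples in the sampling model. Diakonikolas and Kane [7] later removed the logarithmic factors.

For more than one cluster, [16] gives a tester in the query model and poses the sampling model as an open problem. The query tester samples a few distributions heavily and compares them. To imitate it in the sampling model one must sample every distribution heavily, at a cost of $\tilde O(mn^{2/3})$. With substantially fewer samples, two given distributions cannot be compared at all [18]. The tester must then pool the samples of distributions in the same cluster, without knowing which distributions those are.

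### 1.1 Our contributions

#### 1.1.1 Testing clusterability in the sampling model

We determine the dependence on all three parameters. For $n\ge m\ge4k$ and constant $\varepsilon\le 1/100$, the sample complexity of testing $k$-clusterability is

$$\tilde\Theta\big((kn)^{2/3}m^{1/3}\big)$$

(Theorems 3.1 and 6.1). The upper bound is polynomial in $1/\varepsilon$. The formula equals $k\cdot n^{2/3}(m/k)^{1/3}$, the cost of running a separate equivalence test on each of $k$ *known* clusters of equal size. At $k=1$ it is the bound of [16]. At $k=\Theta(m)$ it shows that sampling every distribution heavily is optimal.

**Our algorithm.** View the collection as an $m\times n$ matrix. The tester first finds, for almost every row, a set of rows whose average is close to it. It then verifies that the rows are close to these averages.

The verification is the harder part. Collision statistics measure $\ell_2$ distance, so they are useful only after the large entries of the matrix have been set aside. For one cluster this is done by flattening the domain [7]. With many clusters, each has its own large entries, and a row usually has no sample in most of them. We give a two-dimensional substitute for flattening (Lemma 6.3) that locates these entries without knowing the clusters.

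**An almost matching lower bound.** We divide the rows into independent blocks. Each block consists of either one cluster or polylogarithmically many, and has its own heavy elements that obscure which case holds. A tester could combine faint evidence from many blocks. We prevent this by making the likelihood of a block an analytic function of one parameter and matching the moments of that parameter.

#### 1.1.2 Finding the clusters

For all $m$, $n$ and $k$, a $k$-clusterable collection can be partitioned into $k$ nearly homogeneous parts from $\tilde O((kn)^{2/3}m^{1/3}+m)$ samples (Theorem 5.1). When $m\ll kn$, this is far fewer than the $kn$ samples needed to learn the cluster distributions.

#### 1.1.3 Testing can be harder than learning

For a single distribution, testing by learning is a standard reduction. It fails for collections. When $k=30n$ and $m=n^2$, a $k$-clusterable collection can be learned from $\tilde O(n^2)$ samples, but testing $k$-clusterability requires $\Omega(n^{13/6})$ samples (Theorems 5.1 and 4.1). In particular, our testing bound does not extend to all $m>n$, even with an additive term $m$.

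### 1.2 Other related work

The closest recent work is by Kumar, Pote and Scarlett [14, 15]. They give nearly tight adaptive and non-adaptive bounds for recovering *two* clusters, under the promise that there are exactly two and that they are far apart. Gerber and Polyanskiy [11] study the supervised version of that problem. For $\lambda\le N\le n$, classifying $\lambda$ samples using $N$ labeled samples per class requires $N^2\lambda\gtrsim n^2$. Substituting $N=s/k$ and $\lambda=s/m$ gives our formula for the sample size $s$.

Other work concerns testing many sparsely sampled distributions [1], verifying non-clusterability with provers [6], learning mixtures and low-rank probability matrices [13, 17], and clustering Gaussian mixtures with many components [3, 9].

We use several known ideas. Hiding collisions behind heavy elements goes back to [4, 18, 16, 7], and Chebyshev moment matching is used as in [19]. The score in Section 5 is a tangent to a smoothed entropy, in the spirit of Bregman clustering [2] and Grassberger's entropy estimator [12]. The reuse of validation samples follows the sparse vector technique [8]. The greedy removal of rectangles resembles the decomposition of Frieze and Kannan [10].

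### 1.3 Open problems and further research

Our algorithms search over subsets and take exponential time. We do not know whether polynomial time is possible with the same number of samples. The evidence for Gaussian mixtures [9] suggests that it may not be. The complexity of testing for $m\gg n$ and growing $k$ remains open, as does the optimal dependence on $\varepsilon$. Finally, we treat clusters of diameter zero, whereas the query tester of [16] tolerates diameter $O(\varepsilon/\sqrt n)$.

### 1.4 Organization

Section 2 contains definitions and standard facts. Section 3 proves the lower bound for $n\ge m$, and Section 4 proves the lower bound that separates testing from learning. Section 5 gives the clustering algorithm, and Section 6 gives the tester.

## 2 Preliminaries

Let $\mathcal D=(D_1,\dots,D_m)$ be a collection of distributions over $[n]$, and let $k\le m$. We call $i\in[m]$ a *row*, $j\in[n]$ a *column*, and $(i,j)$ a *cell*. For a set $T$ of rows, $D_T$ is the average of $D_i$ over $i\in T$. For a set $R$ of cells, $D(R)=\sum_{(i,j)\in R}D_i(j)$.

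The collection is *$k$-clusterable* if it has at most $k$ distinct members. This is $(k,0)$-clusterability in [16, Definition 7.1]. Its *clusters* are the classes of equal rows. It is *$\varepsilon$-far* from $k$-clusterable if $\frac1m\sum_i\|D_i-D_i^*\|_1>\varepsilon$ for every $k$-clusterable $\mathcal D^*$. A tester distinguishes these two cases with probability at least $2/3$, in the sampling model.

The triangle inequality gives the following.

**Fact 2.1.** *Suppose $\mathcal D$ contains $p$ groups, each consisting of $g$ equal rows, and rows in different groups are at $\ell_1$ distance greater than $2\delta$. Then the distance of $\mathcal D$ from $k$-clusterable is at least $(p-k)g\delta/m$.*

We use standard properties of the Poisson distribution (see, e.g., [5]). Let $X\sim\mathrm{poi}(a)$ and $\nabla f(x)=f(x+1)-f(x)$. For $f$ of polynomial growth,

$$\tfrac{d}{da}\mathrm E f(X)=\mathrm E\,\nabla f(X),\qquad a\,\mathrm Ef(X)=\mathrm E[Xf(X-1)],\qquad \mathrm{Var}f(X)\le a\,\mathrm E(\nabla f(X))^2. \tag{2.1}$$

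The Chernoff bound gives

$$\Pr\big[|\sqrt X-\sqrt a|\ge z\big]\le2e^{-z^2},\qquad\text{and hence}\qquad \mathrm E\,e^{(\sqrt X-\sqrt a)^2/2}\le3. \tag{2.2}$$

If the $X_j$ are independent Poisson variables of total mean $N$, and $|f_j|\le1$, then for $0\le z\le1$,

$$\Pr\Big[\big|\textstyle\sum_jf_j(X_j-\mathrm EX_j)\big|\ge zN\Big]\le2e^{-z^2N/3}. \tag{2.3}$$

The next lemma lets us prove lower bounds using unnormalized rows.

**Lemma 2.2.** *Let $W$ be a nonnegative $m\times n$ matrix with row sums at least $1/2$, let $\mathcal D$ consist of its normalized rows, and let $\lambda\ge100\ln m$. From independent counts $X_{ij}\sim\mathrm{poi}(\lambda W_{ij})$ one can simulate $\lfloor m\lambda/8\rfloor$ samples from $\mathcal D$, up to total variation error $O(1/m)$, without knowing $W$.*

*Proof.* Given their number, the observations in row $i$, taken in random order, are independent samples from $D_i$. Draw $\lfloor m\lambda/8\rfloor$ uniform row indices and answer each with an unused observation from that row. By the Chernoff bound, except with probability $O(1/m)$, every row has at least $\lambda/4$ observations and is requested at most $\lambda/4$ times. □

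## 3 A lower bound for testing clusterability over large domains

**Theorem 3.1.** *There is a constant $c$ such that for all sufficiently large $m$, all $n\ge m$ and all $k\le m/4$, testing $k$-clusterability with $\varepsilon=1/100$ requires $(kn)^{2/3}m^{1/3}/\log^cm$ samples.*

Throughout this section let

$$d=\lceil2\log_2m\rceil,\qquad R=1+100d^2,\qquad t=4dR,\qquad K=\lceil2k/t\rceil,$$

$$b=t\Big\lfloor\frac m{Kt}\Big\rfloor,\qquad \alpha=\frac{(b/n)^{1/3}}{t^3},\qquad\lambda=\frac{\alpha n}b .$$

The instances have $K$ blocks of $b$ rows. For large $m$ we have $Kt\le m$, so $m/2\le Kb\le m$. It follows that $\alpha\le t^{-3}$ and $\lambda\ge(kn/m)^{2/3}/t^4$.

### 3.1 Two priors with equal moments

**Lemma 3.2.** *There are distributions $\nu_0$ on $[0,R]$ and $\nu_1$ on $[1,R]$ with the same first $d$ moments, such that $\nu_0(\{0\})\ge0.99$.*

*Proof.* Let $x_0<\dots<x_d$ be the extremal points of the degree-$d$ Chebyshev polynomial $T$, rescaled to $[1,R]$. Lagrange interpolation gives weights $w_l$ such that $p(0)=\sum_lw_lp(x_l)$ for every polynomial $p$ of degree at most $d$. The weights sum to $1$ and alternate in sign. Therefore

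$$\sum_l|w_l|=|T(0)|\le\cosh\big(2d/\sqrt{R-1}\big)=\cosh(0.2).$$

The negative weights thus have total absolute value less than $0.0101$. Move them to the side of $p(0)$ and normalize both sides. □

### 3.2 The blocks

A *block with parameter $x\ge0$* is a random $b\times n$ weight matrix. Choose a uniformly random partition $\sigma:[b]\to[t]$ of its rows into $t$ *parts* of equal size. Then generate the columns independently:

- With probability $\alpha$ the column is *heavy*, and all its entries are $1/(\alpha n)$.
- Otherwise it is *light*, and its entry in row $i$ is $\xi_{\sigma(i)}/n$. Here $\xi/t$ is drawn from the Dirichlet distribution on $t$ coordinates with all parameters $1/x$. For $x=0$ we take $\xi=(1,\dots,1)$.

We observe Poisson counts whose means are $\lambda$ times the weights.

**A high-level discussion.** A block has one cluster if $x=0$, and $t$ well-separated clusters if $x\ge1$. Its column sums carry no information about $x$, so any evidence must involve the hidden partition. We show that the likelihood stays bounded even for complex $x$ in a large disc. It is therefore very close to a low-degree polynomial in $x$, and such a polynomial cannot separate $\nu_0$ from $\nu_1$.

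**Lemma 3.3.** *The distributions of the counts of a block under $x\sim\nu_0$ and under $x\sim\nu_1$ are at total variation distance $O(b2^{-d})$.*

*Proof.* Represent the observations in a column by the list $(i_1,\dots,i_r)$ of their rows, in random order. In a heavy column, $r\sim\mathrm{poi}(1)$ and the list is uniform. In a light column, $r\sim\mathrm{poi}(\alpha)$, and given $r$ the list has probability $b^{-r}f_x(\sigma(i_1),\dots,\sigma(i_r))$, where

$$f_x(a_1,\dots,a_r)=\mathrm E\prod_{l=1}^r\xi_{a_l}=\frac{\prod_{a=1}^t\prod_{l=0}^{r_a-1}(1+lx)}{\prod_{l=0}^{r-1}(1+lx/t)} .$$

Here $r_a$ is the number of occurrences of $a$ among $a_1,\dots,a_r$.

Replace $f_x$ by $1$ when $r>d$. This changes the distribution of the block by at most $n\alpha^{d+1}\le b\alpha^{d-2}=O(b2^{-d})$.

Now let $x$ be complex with $|x|\le2R$. For $r\le d$, each factor in the numerator has modulus at most $t/2$, and each factor in the denominator has modulus at least $1/2$. Hence $f_x$ is analytic in $x$ and $|f_x|\le t^r$. Averaging $f_x$ uniformly over all but one of its arguments gives $1$. This holds for $x>0$ because $\sum_a\xi_a=t$ and $\mathrm E\xi_a=1$, and for complex $x$ because it is an identity of rational functions.

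Let $Q$ be the distribution of a column's list when $x=0$, and put

$$p_r=(1-\alpha)e^{-\alpha}\alpha^r/r!,\qquad h_r=\alpha e^{-1}/r!.$$

Given $\sigma$, the density of a column with respect to $Q$ is $1+\delta_\sigma$, where

$$\delta_\sigma(i_1,\dots,i_r)=\frac{p_r}{p_r+h_r}\big(f_x(\sigma(i_1),\dots,\sigma(i_r))-1\big)$$

and $\mathrm E_Q\delta_\sigma=0$. The density of the block at lists $v_1,\dots,v_n$ is $\Lambda_x=\mathrm E_\sigma\prod_j(1+\delta_\sigma(v_j))$. For independent $\sigma,\sigma'$,

$$\mathrm E_{Q^n}|\Lambda_x|^2=\mathrm E_{\sigma,\sigma'}(1+\beta)^n\le \mathrm E_{\sigma,\sigma'}e^{n|\beta|},\qquad\text{where }\beta=\mathrm E_Q\big[\delta_\sigma\overline{\delta_{\sigma'}}\big].$$

Let $\omega$ be the distribution of $(\sigma(i),\sigma'(i))$ for a uniform row $i$. Then

$$\beta=\sum_{r=2}^d\frac{p_r^2}{p_r+h_r}\;\mathrm E_{(a,a')\sim\omega^{\otimes r}}\Big[(f_x(a)-1)\overline{(f_x(a')-1)}\Big].$$

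Write $\omega$ as the uniform distribution on $[t]^2$ plus a signed measure $\eta$, and expand $\omega^{\otimes r}$. By the averaging identity, the terms with at most one factor $\eta$ vanish. Since $\|\eta\|_1\le2$, the remaining terms contribute at most $4t^{2r}3^r\|\eta\|_1^2$. Also $p_r^2/h_r\le e\alpha^{2r-1}/r!$. Therefore

$$n|\beta|=O\big(n\alpha^3t^4\|\eta\|_1^2\big)=O\big(bt^{-5}\|\eta\|_1^2\big)\le\frac1{t^2}\sum_{a,a'}b\,\eta_{aa'}^2 .$$

Each $b\,\omega_{aa'}$ is hypergeometric, so Hoeffding's inequality gives $\Pr[|\eta_{aa'}|\ge z]\le2e^{-2bz^2}$. Thus $\mathrm E\exp(b\eta_{aa'}^2)\le3$, and by convexity $\mathrm E_{Q^n}|\Lambda_x|^2\le3$.

For every event $E$, the function $x\mapsto\mathrm E_{Q^n}[\Lambda_x\mathbf 1_E]$ is therefore analytic and bounded by $2$ on $|x|\le2R$. By Cauchy's estimates, its degree-$d$ Taylor polynomial approximates it on $[0,R]$ to within $2\cdot2^{-d}$. That polynomial has the same expectation under $\nu_0$ and $\nu_1$. □

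### 3.3 Proof of Theorem 3.1

For $k=1$ the theorem follows from Theorems 3.1 and 4.1 of [16], so let $k\ge2$.

Suppose first that $\lambda<t$. Then the claimed bound is $o(m)$ for a large enough $c$. By [16, Lemma 4.3], $\Omega(\sqrt{mn})=\Omega(m)$ samples are needed to distinguish $m$ uniform distributions from $m$ distributions that are uniform on independent random halves of the domain. With probability $1-o(1)$, the latter have pairwise distances greater than $0.9$, and Fact 2.1 applies.

Now let $\lambda\ge t$. For $s\in\{0,1\}$, form a matrix from $K$ independent blocks, with parameters drawn independently from $\nu_s$. Let the remaining rows be uniform distributions. By Lemma 3.3, the counts for $s=0$ and $s=1$ are at total variation distance $O(m2^{-d})=o(1)$.

We have $\alpha n\ge t$, $0\le\xi_a\le t$ and $n\ge m$. So by the Chernoff and Hoeffding bounds, with probability $1-o(1)$ all rows of all blocks have sum $2+o(1)$.

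*The case $s=0$.* By Markov's inequality, with probability at least $0.9$ at most $\lfloor K/10\rfloor$ blocks have $x\ne0$. There are then at most $1+K+t\lfloor K/10\rfloor$ distinct rows. If $K=1$, this number is $2\le k$. If $K>1$, then $k>t/2$ and $K\le4k/t$, so it is again at most $k$.

*The case $s=1$.* Consider two parts $a\ne a'$ of one block. The ratio $B=\xi_a/(\xi_a+\xi_{a'})$ has distribution $\mathrm{Beta}(1/x,1/x)$ and is independent of $\xi_a+\xi_{a'}$. Hence

$$\mathrm E|\xi_a-\xi_{a'}|\ge2\,\mathrm E(2B-1)^2=\frac2{1+2/x}\ge\frac23 .$$

For parts of different blocks, $\mathrm E|\xi_a-\xi'_{a'}|\ge\mathrm E|\xi_a-1|\ge1/3$. By Hoeffding's inequality, with probability $1-o(1)$ all $Kt$ parts have pairwise distances at least $1/3-o(1)$ before normalization, and greater than $1/7$ after it. Since $Kt\ge2k$, Fact 2.1 shows that the collection is at distance at least $1/56$ from $k$-clusterable.

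By Lemma 2.2, a tester using at most $m\lambda/8$ samples would accept with probability at least $0.6-o(1)$ when $s=0$, and at most $1/3+o(1)$ when $s=1$. This is a contradiction. □

## 4 A lower bound that exceeds the cost of learning

**Theorem 4.1.** *Let $n$ be sufficiently large, $k\ge30n$, and $10k\le m\le n^3/\log^7n$. Testing $k$-clusterability with $\varepsilon=1/100$ requires $\Omega(m^{5/6}n^{1/2})$ samples.*

**A high-level discussion.** Rows that are uniform on random halves of $[n]$ reveal themselves through repeated elements. The same repetitions can be produced by rows that are uniform except for one small spike, and $O(n)$ types of such rows suffice. The two cases then differ mainly in rows that have two repeated elements. A further family of larger spikes adds noise to the number of those rows.

*Proof.* Let $\lambda=cn^{1/2}m^{-1/6}$ for a small constant $c$. Then $100\ln m\le\lambda\le n^{1/3}$. Put $y=\lambda/n$ and $z=ny^2\le n^{-1/3}$.

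We describe a row by the means of its $n$ Poisson counts. For $w\ge-y$, let $S_w$ be the distribution of the counts when one random coordinate has mean $y+w$ and the others have mean $y$. Let $H$ be their distribution when the means are independent and uniform in $\{0,2y\}$. The density of $H$ with respect to $S_0$ is $\prod_j(1+h(v_j))$, where

$$h(v)=\tfrac12e^y\mathbf 1[v=0]+\tfrac12e^{-y}2^v-1 .$$

The linear part $\sum_jh(v_j)$ is the density of the signed measure $n(\frac12S_y+\frac12S_{-y}-S_0)$.

Let $\eta=n^{-1/8}$, and let $\ell_0,\dots,\ell_{28}$ be the Lagrange basis for the nodes $0,\eta,\dots,28\eta$. Define

$$c_l=n\big(\tfrac12\ell_l(y)+\tfrac12\ell_l(-y)-\ell_l(0)\big).$$

Then $\sum_lc_l=0$ and $|c_l|=O(z/\eta^2)=o(1)$. By (2.1), the $29$th derivative of $w\mapsto S_w$ has $\ell_1$ norm at most $2^{29}$. The interpolation error formula therefore gives

$$\Big\|\sum_lc_lS_{l\eta}-n\big(\tfrac12S_y+\tfrac12S_{-y}-S_0\big)\Big\|_1=O(ny\eta^{28})=o(1/m). \tag{4.1}$$

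Generate the $m$ rows independently from one of the two mixtures

$$P_0=\frac13\Big(S_0+S_1+\sum_{l=0}^{28}\big(\tfrac1{29}+c_l\big)S_{l\eta}\Big),\qquad P_1=\frac13\Big(H+S_1+\sum_{l=0}^{28}\tfrac1{29}S_{l\eta}\Big).$$

The first mixture uses at most $29n+1\le k$ vectors of means. Under the second, with probability $1-o(1)$, at least $m/4$ rows come from $H$, their means sum to $(1+o(1))\lambda$, and their normalized pairwise distances exceed $0.9$. By Fact 2.1, that collection is $1/100$-far from $k$-clusterable.

By (4.1), $P_1-P_0=\frac13\psi S_0+\zeta$, where $\|\zeta\|_1=o(1/m)$ and

$$\psi(v)=\prod_j(1+h(v_j))-1-\sum_jh(v_j).$$

Using $(\sqrt p-\sqrt{p'})^2\le\min\{|p-p'|,(p-p')^2/p\}$, we get

$$\sum_v\big(\sqrt{P_0(v)}-\sqrt{P_1(v)}\big)^2\le2\|\zeta\|_1+\mathrm E_{S_0}\big[\psi^2S_0/P_0\big]. \tag{4.2}$$

We split the last expectation into two parts.

*Some $v_j$ is at least $2$.* Here $S_1/S_0\ge e^{-1}y^{-2}/n$, so $S_0/P_0=O(z)$. Under $S_0$ the variables $h(v_j)$ are independent, with mean $0$ and variance $\cosh y-1\le y^2$. So $\mathrm E_{S_0}\psi^2=O(z^2)$, and this part contributes $O(z^3)$.

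*All $v_j$ are at most $1$.* We have $|h(0)|\le y^2$ and $|h(1)|\le y$. Hence $|\psi|\le s^2e^s$, where $s=z(1+\|v\|_1/\lambda)$. Since $\|v\|_1\sim\mathrm{poi}(\lambda)$ under $S_0$, and $S_0/P_0\le3$, this part contributes $O(z^4)$.

As $z^3=c^6/m$, the squared Hellinger distance (4.2) is $O(c^6/m)$. It is subadditive over independent rows, so for small $c$ the two count matrices are at total variation distance at most $0.1$. Lemma 2.2 completes the proof. □

## 5 An algorithm for finding the clusters

An *$\varepsilon$-clustering* is a map $\sigma:[m]\to[k]$ such that $\frac1m\sum_i\|D_i-P_{\sigma(i)}\|_1\le\varepsilon$ for some distributions $P_1,\dots,P_k$.

**Theorem 5.1.** *For all $m,n,k$ and $0<\varepsilon<1$, an $\varepsilon$-clustering of a $k$-clusterable collection can be found with probability $0.99$ from*

$$\big((kn)^{2/3}m^{1/3}+m\big)\cdot\mathrm{poly}(\log(2mn)/\varepsilon)$$

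*samples. With $O(kn/\varepsilon^2)$ more samples, the collection can be learned to average $\ell_1$ error $O(\varepsilon)$ with probability $0.9$.*

In this section and the next we set

$$L=\lceil(C/\varepsilon)\ln(2mn)\rceil,\qquad\kappa=\max\{1,kn/m\},\qquad\lambda=L^{20}\kappa^{2/3},\qquad\tau=L^2/\sqrt\lambda .$$

Thus

$$\sqrt\lambda\ge L^{10}\qquad\text{and}\qquad\kappa=\lambda^{3/2}/L^{30}. \tag{5.1}$$

The absolute constant $C$ is chosen last, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on it. So $L$ exceeds each of those constants, and any quantity that is $O(1/L)$ is at most $\varepsilon$. *With high probability* (w.h.p.) means with probability $1-e^{-\Omega(L)}$. This allows union bounds over $(mn\lambda)^{O(1)}$ events.

A *batch* is a matrix of independent counts $X_{ij}\sim\mathrm{poi}(\lambda D_i(j))$, obtained by drawing $\mathrm{poi}(m\lambda)$ samples. W.h.p. it has at most $2m\lambda$ samples. Both algorithms use $L^{O(1)}$ batches, which gives their sample bounds.

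For $a,b\ge0$ let $\rho(a,b)=(\sqrt{a+1}-\sqrt{b+1})^2$. For distributions $P,Q$ let

$$\rho_N(P,Q)=\frac1N\sum_j\rho(NP(j),NQ(j))=\sum_j\Big(\sqrt{P(j)+1/N}-\sqrt{Q(j)+1/N}\Big)^2 .$$

Both $\sqrt\rho$ and $\sqrt{\rho_N}$ are metrics, and $\rho_N$ is nondecreasing in $N$. Moreover,

$$(P(j)-Q(j))^2\le2\Big(P(j)+Q(j)+\frac2N\Big)\cdot\frac{\rho(NP(j),NQ(j))}N . \tag{5.2}$$

By Cauchy–Schwarz,

$$\|P-Q\|_1^2\le4(1+n/N)\,\rho_N(P,Q). \tag{5.3}$$

### 5.1 Scoring a sample against a distribution

Let $H_x$ be the $x$th harmonic number, with $H_0=0$. Define

$$\varphi(x)=xH_x-x,\qquad\Phi(a)=\mathrm E\,\varphi(\mathrm{poi}(a)),\qquad w(a,x)=aH_x-\max\{x-1,0\}.$$

Since $\nabla\varphi(x)=H_x$, (2.1) gives

$$\Phi'(a)=\mathrm EH_{\mathrm{poi}(a)},\qquad \Phi''(a)=\frac{1-e^{-a}}a\in\Big[\frac1{1+a},\frac2{1+a}\Big]. \tag{5.4}$$

Let $B(a,b)=\Phi(a)-\Phi(b)-(a-b)\Phi'(b)$. By (5.4),

$$B(a,b)\ge(a+1)\ln\frac{a+1}{b+1}-(a-b)\ge\rho(a,b).$$

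For $X\sim\mathrm{poi}(b)$, (2.1) gives $b\Phi'(b)-\Phi(b)=\mathrm E\max\{X-1,0\}$. Therefore

$$\mathrm E\,w(a,X)=\Phi(a)-B(a,b). \tag{5.5}$$

**Lemma 5.2.** *For $a,b\ge0$, $X\sim\mathrm{poi}(b)$ and $0\le t\le1$,*

$$\mathrm E\,e^{t(w(a,X)-\Phi(a))}\le\exp\big(-t\rho(a,b)/8+O(t^2(a+b))\big).$$

*If $a=b$, then $\mathrm{Var}\,w(a,X)=O(a)$.*

*Proof.* Fix an integer $x\ge0$ and let $F(a)=\Phi(a)-aH_x+x$. Convexity of $\varphi$ gives $F\ge0$. Concavity of the harmonic numbers gives $F'(x)\le0$. With $\gamma$ denoting Euler's constant, $\Phi'(x+1)\ge\gamma+\ln(x+1)\ge H_x$, so $F'(x+1)\ge0$. Hence $F'$ vanishes at some $a^*\in[x,x+1]$, and

$$F(a)\ge B(a,a^*)\ge\rho(a,a^*)\ge\rho(a,x)/2-1 .$$

Let $Y=w(a,X)-\Phi(a)$. Since $w(a,x)-\Phi(a)\le1-F(a)$, we obtain

$$Y\le1\qquad\text{and}\qquad Y\le2-\rho(a,X)/2\le2-\rho(a,b)/4+\rho(b,X)/2 .$$

Suppose that $\rho(a,b)\ge32$. As $\rho(b,X)\le(\sqrt X-\sqrt b)^2$, (2.2) and Jensen's inequality give

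$$\mathrm Ee^{tY}\le3^te^{t(2-\rho(a,b)/4)}\le e^{-t\rho(a,b)/8}.$$

Suppose instead that $\rho(a,b)<32$. Then $a+1=\Theta(b+1)$ and $(a-b)^2=O(b+1)$. By (5.4), $B(a,b)=O((a-b)^2/(b+1))$, which is $O(\min\{1,a+b\})$. Also $\mathrm E(X+1)^{-2}\le\min\{1,2/b^2\}$, so (2.1) gives

$$\mathrm{Var}\,Y\le b\,\mathrm E\Big(1+\frac a{X+1}\Big)^2=O(b).$$

Thus $\mathrm EY\le-\rho(a,b)$ and $\mathrm EY^2=O(a+b)$. Now use $e^y\le1+y+y^2$ for $y\le1$. □

Fix $N$. For a distribution $P$ and a vector $x$ of counts, define

$$S(P,x)=\sum_jP(j)H_{x_j}-\frac1N\sum_j\max\{x_j-1,0\},\qquad\Gamma(P)=\frac1N\sum_j\Phi(NP(j)).$$

The *score* $S(P,x)$ equals $\frac1N\sum_jw(NP(j),x_j)$. It is affine in $P$, so we can estimate it by substituting an empirical vector for $P$. For $N\le m\lambda$ we have $0\le\Gamma(P)\le\Phi'(N)\le L$.

Let the $x_j\sim\mathrm{poi}(NQ(j))$ be independent. Lemma 5.2, with $t$ a small constant multiple of $\tau$, gives

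$$\Pr\big[S(P,x)>\Gamma(P)-\rho_N(P,Q)/8+\tau\big]\le e^{-\Omega(N\tau^2)}. \tag{5.6}$$

If $Q=P$, then $S(P,x)$ has mean $\Gamma(P)$ and variance $O(1/N)$.

**Lemma 5.3.** *Let $T,T'$ be sets of rows, and let $\lambda\le N\le\lambda\min\{|T|,|T'|\}$. From $O(L)$ fresh batches one can compute a number $J_N(T,T')$ that w.h.p. satisfies*

$$\rho_N(D_T,D_{T'})/4-\tau\le J_N(T,T')\le8\rho_N(D_T,D_{T'})+\tau .$$

*The same batches serve for polynomially many choices of $T,T',N$ fixed in advance.*

*Proof.* For $a\le b$,

$$\Phi(a)+\Phi(b)-2\Phi\big(\tfrac{a+b}2\big)=\int_a^b\Phi''(y)\min\{y-a,b-y\}\,dy .$$

By (5.4), this lies between $\frac{(b-a)^2}{4(b+1)}\ge\rho(a,b)/4$ and $\frac{2(b-a)^2}{b+1}\le8\rho(a,b)$. So it suffices to estimate $\Gamma(P)$ to within $\tau/4$ for $P=D_T$, $P=D_{T'}$, and their average.

Pooling and thinning at most two batches gives independent $x_j\sim\mathrm{poi}(NP(j))$. The estimator $\frac1N\sum_j\varphi(x_j)$ is unbiased. By (2.1), its variance is $O(L^2/N)=O(\tau^2/L^2)$. Take the median of $L$ copies. □

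### 5.2 Finding a center for almost every row

**A high-level discussion.** By (5.6), the pooled samples of a set $T$ score nearly $\Gamma(D_i)$ against $D_i$ only if $D_T$ is close to $D_i$. Each row therefore searches for a set with the best possible score, which it approaches by bisection. A single row has too few samples to evaluate all $\binom mg$ sets of size $g$, but a group of $g$ rows has enough. So groups select the sets, and individual rows only confirm them.

> **Algorithm 1: Find-Centers($g$)**
>
> 1. Set $N=g\lambda$ and $\Delta=2L$. For each row $i$, set $u_i=-L$ and let $T(i)$ be any set of $g$ rows.
> 2. While $\Delta\ge8\tau$, run the following *phase*.
>    - (a) Draw $L$ training batches and two further batches $Y,Z$. A *predictor* is a pair $(T,x)$, where $|T|=g$ and $x$ is the sum of the rows in $T$ of one training batch. Mark all rows as *waiting*.
>    - (b) Take the first predictor $(T,x)$ and set $V$ of $g$ waiting rows, in a fixed order, such that $\frac1g\sum_{i\in V}\big(S(Y_i/\lambda,x)-u_i\big)\ge\Delta/2$. If there is none, go to (d).
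>    - (c) *Promote* each $i\in V$ with $S(Z_i/\lambda,x)\ge u_i+\Delta/4$: add $\Delta/4$ to $u_i$, set $T(i)=T$, and mark $i$ as no longer waiting. If some row was promoted, return to (b).
>    - (d) Replace $\Delta$ by $3\Delta/4$.
> 3. Output $T(1),\dots,T(m)$.

There are at most $L$ phases. Call row $i$ *served at scale $g$* if the output satisfies $\rho_{g\lambda}(D_i,D_{T(i)})\le80\tau$.

**Lemma 5.4.** *If $\mathcal D$ is $k$-clusterable, then w.h.p. all but $k(g-1)L$ rows are served at scale $g$.*

*Proof.* We claim that w.h.p. the following four statements hold in every phase.

1. For all rows $i$ and predictors $(T,x)$, we have $S(D_i,x)\le\Gamma(D_i)-\rho_N(D_i,D_T)/8+\tau$.
2. For every cluster with at least $g$ rows and distribution $P$, some predictor has $S(P,x)\ge\Gamma(P)-\tau$.
3. For every predictor and every set $V$ of $g$ rows, the averages over $V$ of $S(Y_i/\lambda,x)$ and of $S(Z_i/\lambda,x)$ are both within $\tau$ of the average of $S(D_i,x)$.
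4. Whenever $i$ is promoted using $(T,x)$, we have $S(Z_i/\lambda,x)\le S(D_i,x)+\tau$.

Statement 1 follows from (5.6) and a union bound over $Lm^{g+1}$ choices, because $N\tau^2=gL^4$. For statement 2, fix $g$ rows of the cluster. By Chebyshev's inequality, each training batch gives a suitable predictor with probability at least $1/2$.

For statement 3, condition on the training batches. W.h.p. all coefficients $H_{x_j}$ are at most $L$. By (2.3), each of the at most $Lm^{2g}$ choices fails with probability $O(e^{-gL^2/3})$.

For statement 4, fix $i$ and consider a modified phase in which $i$ is never promoted. The modified phase does not read $Z_i$, and it selects at most $m$ predictors. By (2.3), w.h.p. the inequality holds for all of them. The real phase makes the same selections, up to and including the one that promotes $i$. This proves the claim.

Call row $i$ *on track* if $u_i\ge\Gamma(D_i)-\Delta$. Initially all rows are on track. By statement 3 and $\Delta\ge8\tau$, step (c) always promotes some row. So a phase ends only when step (b) finds nothing.

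At that point no cluster has $g$ waiting rows with $u_i<\Gamma(D_i)-3\Delta/4$. Otherwise, by statements 2 and 3, those rows would give an average of at least $3\Delta/4-2\tau\ge\Delta/2$ in step (b). A row that was on track and is promoted remains on track after step (d). Hence at most $k(g-1)$ rows fall off track in each phase.

A row that is on track at the end has $u_i\ge\Gamma(D_i)-8\tau>-L$, so it was promoted at least once. Statements 1 and 4, applied to its last promotion, give

$$u_i\le\Gamma(D_i)-\rho_N(D_i,D_{T(i)})/8+2\tau .$$

The two bounds on $u_i$ show that the row is served. □

### 5.3 Proof of Theorem 5.1

Let $g^*$ be the largest power of two that is at most $\max\{1,m/(kL^2)\}$, and let $N^*=g^*\lambda$. Then

$$k(g^*-1)L\le m/L\qquad\text{and}\qquad m/g^*\le2kL^2. \tag{5.7}$$

So $n/N^*\le2L^2\kappa/\lambda$, and (5.1) gives $L\tau(1+n/N^*)=O(L^{-7})$. By (5.3),

$$\rho_{N^*}(P,Q)=O(L\tau)\quad\text{implies}\quad\|P-Q\|_1\le1/L. \tag{5.8}$$

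Run Find-Centers($g^*$), and call $\mu_i=D_{T(i)}$ the *center* of row $i$. A *representation* is a map $r:[m]\to[m]$ with at most $k$ values, such that $J_{N^*}(T(i),T(r(i)))\le L\tau$ for all but $m/L$ rows $i$.

**Lemma 5.5.** *For any collection, w.h.p. every representation satisfies $\sum_i\|\mu_i-\mu_{r(i)}\|_1\le3m/L$. If the collection is $k$-clusterable, then w.h.p. a representation exists.*

*Proof.* The first statement follows from Lemma 5.3 and (5.8). For the second, map the served rows of each cluster to one of them, and map the other rows to any value already used. Centers of served rows in one cluster satisfy $\rho_{N^*}\le320\tau$. Now apply Lemmas 5.3 and 5.4 and (5.7). □

The clustering algorithm outputs the partition defined by any representation. By Lemma 5.4, (5.7) and (5.8), $\sum_i\|D_i-\mu_i\|_1\le3m/L$. Together with Lemma 5.5, this gives $\frac1m\sum_i\|D_i-\mu_{r(i)}\|_1\le6/L\le\varepsilon$.

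Replacing each $\mu_{r(i)}$ by the average distribution of its part at most doubles this error. These averages are the conditional distributions of $j$ given $r(i)$. The pair $(r(i),j)$ takes at most $kn$ values, so its distribution can be learned to $\ell_1$ error $\varepsilon$ from $O(kn/\varepsilon^2)$ samples. This proves the second statement. □

## 6 An algorithm for testing clusterability in the sampling model

**Theorem 6.1.** *For all $n\ge m\ge k$ and $0<\varepsilon<1$, $k$-clusterability can be tested in the sampling model with $(kn)^{2/3}m^{1/3}\cdot\mathrm{poly}(\log(2n)/\varepsilon)$ samples.*

In this section $\kappa=kn/m\ge k$. A *level* is a number $q\in\{1/n,2/n,4/n,\dots\}$, up to and including the first one that exceeds $11Lm$. There are at most $L$ levels. For each of them, (5.1) gives

$$k\le mq\kappa\qquad\text{and}\qquad mq+L^3k/\lambda\le2mq\sqrt\lambda/L^{10}. \tag{6.1}$$

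**A high-level discussion.** By Lemma 5.5, it remains to certify that the rows are close to their centers. At each level $q$ we set aside a *mask* of about $m/q$ cells. We then check that the squared $\ell_2$ distance on the other cells is much smaller than $mq$. Taken over all levels, these checks bound the $\ell_1$ distance.

For a clusterable collection to pass, the mask must contain nearly all the large entries. We first cover dense rectangles. This leaves uncovered large entries of total mass about $1/\lambda$ in each row, which is too little for the row to detect. Those entries can still have a large $\ell_2$ norm. The harmful ones lie in few columns, which we find and mask entirely.

### 6.1 Covering dense rectangles

Fix a level $q$. The *cost* of a nonempty rectangle $R=T\times A$ is

$$c(R)=\lambda q|T||A|+L^3(|T|+|A|).$$

The cost of a family of rectangles is the sum of their costs.

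**Lemma 6.2.** *For any collection, $L$ batches suffice to compute a set $M$ of at most $4m/q$ cells such that $\mathrm E[\lambda D(R\setminus M)]\le5c(R)$ for every rectangle $R$. Moreover, $\Pr[(i,j)\in M]=\Pr[(i',j)\in M]$ whenever $D_i=D_{i'}$.*

*Proof.* Relabel the rows at random before starting. This ensures the last statement.

Begin with $M$ empty. In round $t=1,\dots,L$, draw a fresh batch $X_t$. While some rectangle satisfies $X_t(R\setminus M)\ge(1+t/L)c(R)$, add such a rectangle to $M$. If the final set has more than $4m/q$ cells, output the empty set instead. Let $F_t$ be the family added in round $t$, and let $M_t$ be the set after that round.

We claim that w.h.p. $c(F_{t+1})\le c(F_t)/2$ for all $t<L$. Condition on $M_{t-1}$, and fix families $F,F'$ with $c(F')>c(F)/2$. Let $E$ be the set of cells covered by $F'$ but not by $F$ or $M_{t-1}$. If $F_t=F$ and $F_{t+1}=F'$, then

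$$X_t(E)\le\big(1+\tfrac tL\big)c(F')\qquad\text{and}\qquad X_{t+1}(E)\ge\big(1+\tfrac{t+1}L\big)c(F').$$

The first inequality holds because round $t$ stopped. The second holds because round $t+1$ added every member of $F'$.

For fixed $F,F'$, the two counts are Poisson with the same mean. These inequalities force their square roots to differ by at least $\sqrt{c(F')}/(3L)$. By (2.2), this has probability at most

$$4\exp\Big(-\frac{c(F')}{36L^2}\Big)\le4\exp\Big(-\frac{c(F)+c(F')}{108L^2}\Big).$$

Let

$$\zeta=\sum_Re^{-c(R)/(108L^2)}\le\sum_{a,b\ge1}m^an^be^{-L(a+b)/108}=e^{-\Omega(L)}.$$

The sum of the failure probabilities over all $F$ and all nonempty $F'$ is at most $4e^\zeta(e^\zeta-1)=e^{-\Omega(L)}$. This proves the claim.

W.h.p. $c(F_1)\le X_1([m]\times[n])\le2m\lambda$. Then the total cost is at most $4m\lambda$, so $|M_L|\le4m/q$. Also $c(F_L)<1$, so $F_L$ is empty. Hence $X_L(R\setminus M_{L-1})<2c(R)$ for every $R$.

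The batch $X_L$ is independent of $M_{L-1}$. So for each fixed $R$, (2.2) shows that w.h.p. $\lambda D(R\setminus M)\le4c(R)$. The failure event adds at most $m\lambda e^{-\Omega(L)}\le c(R)$ to the expectation. □

### 6.2 Masking the heavy cells

For a $k$-clusterable collection, let $s_i$ be the size of the cluster of row $i$. Call the cell $(i,j)$ *heavy* at level $q$ if

$$D_i(j)>h_i,\qquad\text{where }h_i=20\Big(q+\frac{L^3}{s_i\lambda}\Big).$$

Since $\sum_i1/s_i\le k$, (6.1) gives

$$\sum_ih_i=O\big(mq\sqrt\lambda/L^{10}\big). \tag{6.2}$$

**Lemma 6.3.** *For any collection, $O(L^2)$ batches suffice to compute a set $M$ of at most $10Lm/q$ cells. If the collection is $k$-clusterable, then*

$$\mathrm E\sum_{(i,j)\notin M\text{ heavy}}D_i(j)^2=O(mq/L^8).$$

*Proof.* Put

$$\theta=\frac{mq}{kL^{15}},\qquad u=\frac{L^{14}}{\lambda^2q}.$$

The set $M$ is the union of the outputs of two independent runs of the following procedure.

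1. Let $M_0$ be the union of $L$ independent sets from Lemma 6.2.
2. Draw two fresh batches. For a set $A$ of columns, let $Z(A)$ be the number of rows $i$ that have, in each of the two batches, a sample in $(\{i\}\times A)\setminus M_0$.
3. While some set $A$ of remaining columns has $1\le|A|\le u$ and $Z(A)\ge2\lambda^2\theta|A|$, remove the first such set.
4. Output $M_0$ together with all cells in the removed columns. If more than $1/q$ columns were removed, output only $M_0$.

The size bound is immediate. Assume from now on that the collection is $k$-clusterable.

*The cells missed by step 1.* Consider a cluster $T$ with $s$ rows and distribution $P$. Call a heavy cell of this cluster *hidden* if one set from Lemma 6.2 contains it with probability less than $1/2$. By the symmetry in that lemma, the hidden cells form a fixed rectangle $T\times A_T$. If it is nonempty, the lemma gives

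$$\tfrac12\lambda sP(A_T)\le5\big(\lambda qs|A_T|+L^3s+L^3|A_T|\big).$$

Its cells are heavy, so $|A_T|\,(q+L^3/(s\lambda))\le P(A_T)/20$. It follows that

$$P(A_T)\le20L^3/\lambda. \tag{6.3}$$

W.h.p. $M_0$ contains every heavy cell that is not hidden.

*The accuracy of step 2.* Let $D'$ be the matrix of the collection with the cells of $M_0$ set to zero. Given $M_0$, the count $Z(A)$ is a sum of independent indicators, with mean

$$z(A)=\sum_i\big(1-e^{-\lambda D_i'(A)}\big)^2 .$$

By (6.1) and (5.1), $\lambda^2\theta\ge L$. There are at most $n^a$ sets of $a$ columns. So by the Chernoff bound, w.h.p. both of the following hold:

- Every removed set has $z(A)\ge\lambda^2\theta|A|$.
- Every set of at most $u$ columns that survive step 3 has $z(A)\le4\lambda^2\theta|A|$.

*Few columns are removed.* Split $D_i'(A)$ into its non-heavy and hidden parts. By Cauchy–Schwarz and (6.3), for $|A|\le u$,

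$$\frac{z(A)}{\lambda^2}\le\sum_iD_i'(A)^2\le2u\sum_{\substack{(i,j)\text{ not heavy}\\ j\in A}}D_i(j)^2+\frac{40L^3}\lambda\sum_{\substack{(i,j)\text{ hidden}\\ j\in A}}D_i(j).$$

Sum this over the removed sets, which are disjoint. By (6.2) and (6.3), the number of removed columns is at most

$$\frac1\theta\Big(2u\sum_ih_i+\frac{800mL^6}{\lambda^2}\Big)=O\Big(\frac{mL^4}{\theta\lambda^{3/2}}\Big)=O\Big(\frac{kL^{19}}{\lambda^{3/2}q}\Big)\le\frac1q .$$

The last step uses $k\le\kappa$, which is where we need $n\ge m$. So w.h.p. the output includes all the removed columns.

*The hidden cells that remain.* Return to the cluster $T$. Let $y_j$ be the probability that $(i,j)$ lies outside the output of one run. By symmetry, it is the same for all $i\in T$.

Fix $A\subseteq A_T$ with $1\le|A|\le u$, and let $A'$ be its surviving part. For $i\in T$, (6.3) gives $\lambda D_i'(A')\le20L^3$. Since $1-e^{-x}\ge x/(1+x)$, w.h.p.

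$$\sum_{i\in T}D_i'(A')^2\le(21L^3)^2z(A')/\lambda^2=O(L^6\theta|A|).$$

Take expectations and apply Jensen's inequality. The failure events contribute at most $me^{-\Omega(L)}\le\theta$, so

$$s\Big(\sum_{j\in A}P(j)y_j\Big)^2=O(L^6\theta|A|). \tag{6.4}$$

Call $j\in A_T$ *tall* if $P(j)\ge20L^3/(\lambda u)$. By (6.3), there are at most $u$ tall columns. Order them by decreasing $P(j)y_j$, and apply (6.4) to the first $t$ of them. This shows that the $t$th one has $sP(j)^2y_j^2=O(L^6\theta/t)$.

A cell escapes both runs with probability $y_j^2$. So the tall columns of all clusters contribute $O(kL^7\theta)=O(mq/L^8)$ to the expectation in the lemma. By (6.3), the other hidden cells contribute at most

$$m\cdot\frac{20L^3}{\lambda}\cdot\frac{20L^3}{\lambda u}=O(mq/L^8).$$

The heavy cells that are not hidden contribute at most $m2^{-L}\le mq/L^8$. □

### 6.3 Estimating the distance to the centers

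**Lemma 6.4.** *Fix any collection and any sets $T(i)$ of $g^*$ rows, and let $\mu_i=D_{T(i)}$. Let $E$ be a set of cells on which $\mu_i(j)\le h_0$, where $h_0=4q+L/N^*$. Put*

$$V=\sum_{(i,j)\in E}(D_i(j)-\mu_i(j))^2,\qquad v=mq/L^5 .$$

*From $4L$ fresh batches one can compute $\hat V$ such that w.h.p. $|\hat V-V|\le(V+v)/4$.*

*Proof.* From two batches $X,Y$, form the vector

$$U_{ij}=\frac{X_{ij}}\lambda-\frac1{N^*}\sum_{l\in T(i)}Y_{lj},\qquad(i,j)\in E .$$

Let $U'$ be an independent copy. Then $\langle U,U'\rangle$ has mean $V$ and variance at most $2VF+F^2$, where $F$ is the Frobenius norm of the covariance matrix of $U$.

The first term of $U$ has a diagonal covariance matrix with entries $D_i(j)/\lambda$. In the second term, different columns are independent, and the covariance of the cells $(i,j)$ and $(i',j)$ lies in $[0,\mu_i(j)/N^*]$. Since $\sum_E\mu_i(j)^2\le mh_0$,

$$F\le\frac{\sqrt V}\lambda+\frac{\sqrt{mh_0}}\lambda\Big(1+\frac{\sqrt m}{g^*}\Big).$$

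By (5.7) and (6.1), $mh_0\le mq\sqrt\lambda$ and $\sqrt m/g^*\le2L^2\sqrt k$. By (6.1) and (5.1), $k/\lambda^{3/2}\le mq/L^{30}$. Hence

$$F\le\frac{\sqrt{Vmq}}{L^{15}}+O\Big(\frac{mq}{L^{13}}\Big)\le\frac{V+v}L .$$

Apply Chebyshev's inequality and take the median of $L$ copies. □

### 6.4 Proof of Theorem 6.1

Each step of the tester uses fresh batches.

> **Algorithm 2: Sampling-Clusterability-Test**
>
> 1. For $g=1,2,4,\dots,g^*$, run Find-Centers($g$) to obtain sets $T_g(i)$. Write $T(i)=T_{g^*}(i)$ and $\mu_i=D_{T(i)}$.
> 2. If there is no representation, REJECT.
> 3. *Drop* each row $i$ for which $J_{g\lambda}(T_g(i),T(i))>L\tau$ for some $g$. If more than $2m/L$ rows are dropped, REJECT.
> 4. For each level $q$:
>    - (a) Compute a mask $M_q$ by Lemma 6.3.
>    - (b) Draw a batch $X$, and add to $M_q$ every cell $(i,j)$ with $\sum_{l\in T(i)}X_{lj}\ge2qN^*$.
>    - (c) Let $E_q$ be the set of cells outside $M_q$ in rows that were not dropped. Estimate $V_q=\sum_{E_q}(D_i(j)-\mu_i(j))^2$ by Lemma 6.4. If the estimate exceeds $mq/L^5$, REJECT.
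> 5. ACCEPT.

For any collection, (2.2) shows that w.h.p. step 4(b) adds at most $1/q$ cells in each row, and adds every cell with $\mu_i(j)>h_0$. So $|M_q|\le11Lm/q$, and Lemma 6.4 applies. We assume below that all the high-probability events occur.

**Soundness.** Suppose that the tester accepts. By Lemma 6.4, $V_q\le2mq/L^5$ at every level.

The mask at the top level has fewer than one cell, so it is empty. Assign each cell of an undropped row to the lowest level at which it is unmasked. The lowest level receives at most $mn=m/q$ cells. Any other level $q$ receives at most $|M_{q/2}|\le22Lm/q$ cells. By Cauchy–Schwarz,

$$\sum_i\|D_i-\mu_i\|_1\le\frac{4m}L+\sum_q\sqrt{\frac{22Lm}q\cdot\frac{2mq}{L^5}}=O\Big(\frac mL\Big).$$

By Lemma 5.5, $\mathcal D$ is within distance $O(1/L)\le\varepsilon$ of the $k$-clusterable collection $(\mu_{r(1)},\dots,\mu_{r(m)})$. Hence an $\varepsilon$-far collection is rejected w.h.p.

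**Completeness.** Suppose that $\mathcal D$ is $k$-clusterable. Step 2 passes by Lemma 5.5.

By Lemma 5.4 and (5.7), all but $2k(g^*-1)L\le2m/L$ rows are served at every scale. Since $\rho_N$ is nondecreasing in $N$, such a row has $\rho_{g\lambda}(D_{T_g(i)},\mu_i)\le320\tau$ for all $g$. By Lemma 5.3 it is not dropped, so step 3 passes.

Let $g_i$ be the largest scale at which row $i$ is served. It exists because Lemma 5.4 has no exceptions at scale $1$. For $g<g^*$, a row with $g_i=g$ is not served at scale $2g$, so there are at most $2gkL$ such rows. Therefore

$$\sum_i\frac1{g_i}\le\frac m{g^*}+2kL\log_2g^*=O(kL^2). \tag{6.5}$$

If row $i$ is not dropped, then step 3 at scale $g_i$, Lemma 5.3 and the triangle inequality give

$$\rho_{g_i\lambda}(D_i,\mu_i)=O(L\tau). \tag{6.6}$$

Fix a level $q$. A cell of $E_q$ with $D_i(j)>h_i+h_0$ is heavy and has $D_i(j)>\mu_i(j)$, so it contributes at most $D_i(j)^2$ to $V_q$. By Lemma 6.3 and Markov's inequality, these cells contribute at most $mq/L^6$ in total, except with probability $O(1/L^2)$.

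To the other cells of $E_q$, apply (5.2) with $N=g_i\lambda$, followed by (6.6). Their total contribution is at most

$$O(L\tau)\sum_i\Big(h_i+h_0+\frac1{g_i\lambda}\Big)=O\Big(\frac{L^3}{\sqrt\lambda}\cdot\frac{mq\sqrt\lambda}{L^{10}}\Big)=O\Big(\frac{mq}{L^7}\Big),$$

where we used (5.7), (6.1), (6.2) and (6.5).

There are at most $L$ levels. So with probability $1-O(1/L)$, we have $V_q\le mq/(2L^5)$ at all of them. By Lemma 6.4, every estimate is then at most $mq/L^5$, and the tester accepts.

**Sample complexity.** The tester draws $L^{O(1)}$ batches, and may halt if any of them would exceed $2m\lambda$ samples. Since $m\lambda=L^{20}(kn)^{2/3}m^{1/3}$, the theorem follows. □
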